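# A SHORT PROOF THAT THE MARATOS EFFECT CAN BE AVOIDED WHEN THE CONSTRAINTS ARE CONVEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Coope's estimate for the change in the $L_1$ exact penalty function over a full sequential quadratic programming step. The estimate concerns twice continuously differentiable problems with convex constraints. It holds as the iterates and multiplier estimates approach a Kuhn-Tucker pair with independent active constraint normals, provided that the steps tend to zero and the penalty parameters exceed the optimal multipliers. The proof compares the step with one explicit feasible point of the quadratic subproblem. It does not use the Kuhn-Tucker conditions of the subproblem, the convergence of the subproblem's multipliers, or strict complementarity.

**Key Words:** Maratos effect, sequential quadratic programming, exact penalty function, convex constraints.

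## 1. Introduction

Consider the problem

$$\text{NLP:}\quad \text{minimize } f(x),\ x\in\mathbf R^n,\quad\text{subject to } c_i(x)\le 0,\quad i=1,\dots,m.$$

Given a point $x$ and a multiplier estimate $\hat\lambda$, a sequential quadratic programming (SQP) method obtains its step $d$ from

$$\text{QP}(x):\quad \text{minimize } d^T\nabla f(x)+\tfrac12 d^THd\quad\text{subject to } c_i(x)+d^T\nabla c_i(x)\le0,\quad i=1,\dots,m,$$

where

$$H=\nabla^2f(x)+\sum_{i=1}^m\hat\lambda_i\nabla^2c_i(x).\tag{1.1}$$

Following Han [5], progress is measured by the $L_1$ exact penalty function

$$P(x)=f(x)+\sum_{i=1}^m\mu_i\,c_i(x)^+,\tag{1.2}$$

where $t^+=\max(t,0)$ and the parameters $\mu_i$ are fixed. Maratos [6] found that the full step may increase $P$ arbitrarily close to a solution. The remedies in [3,7] correct the step at the cost of further work. Coope [2] showed that for certain convex problems a suitable choice of $\mu$ is enough. His main result [2, Theorem 2.1] is a second order upper bound on $P(x+d)-P(x)$.

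Coope's proof, the only one we know of, works with the multipliers of QP$(x)$. It eliminates $d^T\nabla f$ by the stationarity and complementary slackness conditions of the subproblem. It then uses the convergence of these multipliers, which is stated there without proof, to dispose of the resulting terms, and it invokes strict complementarity to restrict the sums.

In section 2 these steps are replaced by a single comparison of $d$ with an explicit feasible point of QP$(x)$. Apart from this, only Taylor's theorem and the tangent inequality for convex functions are needed. Section 3 reads off Coope's two sufficient descent theorems from the same argument, and section 4 gives the origins of its ingredients.

## 2. The Problem with Convex Constraints

Let $f,c_1,\dots,c_m$ be twice continuously differentiable and let each $c_i$ be convex. Let $(x^*,\lambda^*)$ be a Kuhn-Tucker pair of NLP, with active set $A=\{i:c_i(x^*)=0\}$. Thus $x^*$ is feasible, $\lambda^*\ge0$, $\lambda_i^*=0$ for $i\notin A$, and

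$$\nabla f(x^*)+\sum_{i\in A}\lambda_i^*\nabla c_i(x^*)=0.\tag{2.1}$$

We make two further assumptions.

i) The normals $\nabla c_i(x^*)$, $i\in A$, are linearly independent.

ii) $x^k\to x^*$, $\hat\lambda^k\to\lambda^*$ and $d^k\to0$, where $d^k$ solves QP$(x^k)$ with the matrix (1.1).

All of these conditions are assumed in [2, section 2]. That paper also requires convexity of $f$, positive definiteness of $H$, the relation $x^{k+1}=x^k+d^k$ for large $k$, and strict complementarity. Under strict complementarity $A$ is the set $I^*=\{i:\lambda_i^*>0\}$ of [2], so Theorem 2.1 below contains Coope's theorem.

The index $k$ is suppressed, limits are taken as $k\to\infty$, and functions written without an argument are evaluated at $x$. Put $G_0^*=\nabla^2f(x^*)$ and $G_i^*=\nabla^2c_i(x^*)$, so that

$$H\to H^*=G_0^*+\sum_{i\in A}\lambda_i^*G_i^*.\tag{2.2}$$

**Theorem 2.1**

Under the conditions of this section, if $\mu_i>\lambda_i^*$ for all $i\in A$, then

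$$P(x+d)-P(x)\le-\tfrac12d^TG_0^*d-\tfrac12\sum_{i\in A}(2\lambda_i^*-\mu_i)\,d^TG_i^*d+o(\|d\|^2).\tag{2.3}$$

**Proof**

For large $k$ the constraints outside $A$ are negative at $x$ and at $x+d$, so they contribute nothing to $P$. Let $C$ have columns $\nabla c_i$, $i\in A$, and index the vectors $c^+,\lambda^*,\mu$ by $A$. By (i) we may define, for large $k$,

$$s=-C(C^TC)^{-1}c^+.$$

This point is feasible for QP$(x)$: the constraints in $A$ hold because $C^Ts=-c^+$, and the others hold because $s\to0$. Hence the gradient $g=\nabla f+Hd$ of the quadratic objective at its minimizer $d$ satisfies $g^T(s-d)\ge0$. Since $g\to\nabla f(x^*)$, equation (2.1) gives, for large $k$,

$$d^T\nabla f+d^THd=g^Td\le g^Ts=-g^TC(C^TC)^{-1}c^+=(\lambda^*+o(1))^Tc^+\le\mu^Tc^+.\tag{2.4}$$

Next, the remainder $c_i(x+d)-c_i-d^T\nabla c_i$ is nonnegative by convexity, and it is at least $c_i(x+d)$ because $d$ is feasible. It therefore bounds $c_i(x+d)^+$, and Taylor's theorem yields

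$$P(x+d)-P(x)\le d^T\nabla f-\mu^Tc^++\tfrac12d^T\Big[G_0^*+\sum_{i\in A}\mu_iG_i^*\Big]d+o(\|d\|^2).\tag{2.5}$$

By (2.4) and (2.2), the first two terms on the right total at most $-d^TH^*d+o(\|d\|^2)$. This is (2.3). □

**Corollary 2.2**

If, in addition, $G_0^*+\sum_{i\in A}(2\lambda_i^*-\mu_i)G_i^*$ is positive definite, then $P(x+d)<P(x)$ for all sufficiently large $k$ with $d\ne0$. □

The sequences in (ii) are arbitrary, so the estimate is uniform. That is, for each $\epsilon>0$ there is a $\delta>0$ such that (2.3) holds with error term $\epsilon\|d\|^2$ whenever $\|x-x^*\|$, $\|\hat\lambda-\lambda^*\|$ and $\|d\|$ are less than $\delta$.

We note in passing that the requirement $d\to0$, which is also made in [2], is automatic when $H^*$ is positive definite. Comparison with $s$ gives $d^T\nabla f+\frac12d^THd\le o(1)$, and feasibility gives $d^TC\lambda^*\le o(1)$. Adding these and using $\nabla f+C\lambda^*\to0$ gives $\frac12d^THd\le o(1)(1+\|d\|)$, which forces $d\to0$.

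## 3. Sufficient Descent

A line search normally accepts the full step only if

$$P(x+d)-P(x)\le\rho\Delta,\tag{3.1}$$

where $\rho\in(0,1)$ and $\Delta$ is a predicted change in $P$. The linear and quadratic predictions studied in [2] are

$$\Delta_2=d^T\nabla f-\sum_{i=1}^m\mu_ic_i^+,\qquad\Delta_3=\Delta_2+\tfrac12d^THd.$$

(In [2], $\Delta_3$ is displayed in an equivalent form involving the multipliers of the subproblem.) Write

$$E=\sum_{i\in A}(\mu_i-\lambda_i^*)G_i^*.$$

The next result contains Theorems 3.1 and 3.2 of [2].

**Theorem 3.1**

Under the conditions of Theorem 2.1, each of the choices $\Delta=\Delta_3$ and $\Delta=\frac12\Delta_2$ satisfies

$$P(x+d)-P(x)\le\Delta+\tfrac12d^TEd+o(\|d\|^2).\tag{3.2}$$

**Proof**

The bracketed matrix in (2.5) is $H^*+E$, so (2.5) and (2.2) give the result for $\Delta_3$. Inequality (2.4) says that $\Delta_2\le-d^THd$, which is the same as $\Delta_3\le\frac12\Delta_2$. □

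**Corollary 3.2**

Under the same conditions, the test (3.1) holds for all sufficiently large $k$ in each of the following cases:

a) $\Delta=\Delta_3$, $0<\rho<1$, and $(1-\rho)H^*-E$ is positive definite;

b) $\Delta=\Delta_2$, $0<\rho<\frac12$, and $(1-2\rho)H^*-E$ is positive definite.

**Proof**

Let $M$ be the matrix named in the relevant case. By (2.4), $\Delta_3\le-\frac12d^THd$ and $\Delta_2\le-d^THd$. Hence (3.2) gives

$$P(x+d)-P(x)-\rho\Delta\le-\tfrac12d^TMd+o(\|d\|^2),$$

and the right side is eventually nonpositive. □

If $H^*$ is positive definite, the matrix conditions in (a) and (b) hold whenever the differences $\mu_i-\lambda_i^*$, $i\in A$, are small enough.

## 4. Concluding Remarks

The estimates (2.3) and (3.2) are due to Coope, and the bound on $c_i(x+d)^+$ behind (2.5) is in substance his inequality (2.13). The inequality $\Delta_2\le-d^THd$ is also classical. It goes back to Han's descent argument [5], which assumes that $\mu$ dominates the multipliers of the subproblem. The simplification offered here is the line (2.4), which obtains that inequality directly from $\mu>\lambda^*$.

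The devices used in that line are familiar in other settings. The vector $s$ is the usual least-norm projection step, as in [3,7], applied to the violations $c^+$. For equality constraints, such steps are combined with least squares multiplier estimates in the analysis of Byrd and Nocedal [1]. Oztoprak and Byrd [8, Lemma 3.4] compare a subproblem solution with a short feasible step in order to bound its length.

The coefficient vector $-(C^TC)^{-1}C^Tg$ in (2.4) does coincide, for large $k$, with the active multipliers of QP$(x)$ (compare [4, section 2.1]). The proof never needs this identification, because it uses only $g^Td\le g^Ts$. It is therefore unnecessary to know which constraints of the subproblem are binding, and strict complementarity plays no part.
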